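# On the Exact Worst-Case Loss of the Sample Maximizer of a Gaussian Kernel Estimate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f_n$ be a Gaussian kernel density estimate built on $n$ points of $\mathbb R^d$. Let $\hat\theta_n$ maximize $f_n$ over $\mathbb R^d$ and let $\theta_n$ maximize it over the sample. We determine, in every dimension, the best constant in the inequality $f_n(\hat\theta_n)\le C_d\,f_n(\theta_n)$, valid for all samples and all bandwidths. It is given by the uniform distribution on a sphere. One finds $C_1\approx1.140$, $C_2\approx1.308$, $C_3\approx1.505$ and $C_d\sim\frac{\sqrt{15}}4(2/\sqrt3)^d$. For samples of a prescribed size $n$, we obtain the best constant exactly when $d\ge n-1$, and within an absolute factor for all $n$ and $d$. Climbing $f_n$ from every observation improves the worst case by at most a factor of order $\min(d,1+\log n)$. No other bounded even kernel improves $C_d$ by more than a factor $4$.

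***Index Terms* — Mode, kernel estimate, maximum principle, sharp constant, positive definite kernel.**

***AMS Classification*: 62G05, 62G07, 31B15.**

## 1 Introduction

Since Parzen [14], the mode of a density on $\mathbb R^d$ has commonly been estimated by a maximizer $\hat\theta_n$ of
$$f_n(x)=\frac1{nh^d}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$
Finding $\hat\theta_n$ is a nonconvex problem, and the known approximation schemes are costly in high dimension (Lee, Li, Musco, Phillips and Tai [11]). Abraham, Biau and Cadre [1] replace it by
$$\theta_n\in\operatorname{argmax}_{\{X_1,\dots,X_n\}}f_n,$$
which requires only $n$ evaluations of $f_n$. In [2] they show that $\theta_n$ and $\hat\theta_n$ are asymptotically close when $d$ is fixed, the density is regular and the bandwidth suits the estimation of its Hessian. They present the sample as the natural search grid, and $\theta_n$ as a starting point for numerical optimization.

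These conditions cannot be checked on a given data set. We therefore ask what the grid guarantees unconditionally: *how much higher than at all the observations can $f_n$ be?* The question concerns heights, not the distance between the two maximizers.

Two bounds on $f_n(\hat\theta_n)/f_n(\theta_n)$ are readily available for a nonnegative, radially decreasing kernel. The first is $n$, because each observation contributes $K(0)$ to its own value. The second depends only on $d$ and is Ugaheri's maximum principle in potential theory ([15]; see also [3], Section 2.6). Select the observation nearest to $\hat\theta_n$, discard those that are at least as close to it as to $\hat\theta_n$, and repeat. The selected points are seen from $\hat\theta_n$ at mutual angles above $60^\circ$, so the ratio is at most the kissing number. This number is $2$, $6$, $12$ for $d=1,2,3$, and at most $2^{(0.401+o(1))d}$ by [10]. For averages over balls, Aldaz [4] showed that numbers of this type are the sharp constants in the related $L^1$ inequality. For the Gaussian kernel, Edelsbrunner, Fasy and Rote [8] studied the additional mode that appears at the centre of a regular simplex. We know of no earlier determination of the best constant for this kernel.

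We find this constant in every dimension. The worst samples fill a sphere around the peak. This does not follow from the usual symmetrization by positive definiteness, which leaves mixtures of concentric spheres as competitors. Our proof represents each observation by a Gaussian function whose width depends on its distance to the peak. Section 2 states this result and its companions, and Section 3 contains the proofs.

## 2 Notation and main results

### 2.1 The exact constant

Except in Theorem 2.3, $K$ is the standard Gaussian density. A *sample* is any list of $n$ points of $\mathbb R^d$, ties being allowed. Set
$$R(n,d)=\sup\frac{f_n(\hat\theta_n)}{f_n(\theta_n)},$$
where the supremum is over all samples of size $n$. By scaling, it does not depend on $h$.

Let $\mathrm dv$ denote the uniform probability on the unit sphere of $\mathbb R^d$, and put
$$\Phi(t)=\int e^{tv_1}\,\mathrm dv,\qquad u=\Phi'/\Phi.$$
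Thus $\Phi(t)$ equals $\cosh t$, $I_0(t)$ and $\sinh t/t$ for $d=1,2,3$. The function $u$ increases strictly from $0$ to $1$ on $[0,\infty)$. Let $T$ be the solution of $u(T)=1/2$, and define
$$C_d=\max_{t\ge0}\frac{e^{t/2}}{\Phi(t)}=\frac{e^{T/2}}{\Phi(T)}.$$

**Theorem 2.1 (EXACT CONSTANT)** *For every $d\ge1$, every sample and every $h>0$, the Gaussian kernel estimate satisfies*
$$f_n(\hat\theta_n)\le C_d\,f_n(\theta_n).$$
*The constant is optimal: $R(n,d)\to C_d$ as $n\to\infty$, and this limit is approached by samples lying on a sphere of radius $h\sqrt T$. Moreover, $C_1=3^{3/4}/2$ and $C_d\sim\frac{\sqrt{15}}4(2/\sqrt3)^d$ as $d\to\infty$.*

In the plane, for instance, the best observation always reaches $76\%$ of the height of the peak. The bandwidth may depend on the data. A linear change of variables gives the same result for any bandwidth matrix.

### 2.2 Influence of the sample size and of the kernel

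Define
$$B(n,d)=\min_{0\le a\le1/2}\;n^{\frac{1-2a}{2-2a}}\,(1-a^2)^{-\frac d{4-4a}}.$$

**Theorem 2.2 (PRESCRIBED SAMPLE SIZE)** *For the Gaussian kernel and all $n,d\ge1$:*

*(i) $R(n,d)\le\frac12(n+1)^{\frac{n+1}{2n}}$. Equality holds when $d\ge n-1$, and is attained by the regular simplex with edge $h\sqrt{2\log(n+1)}$.*

*(ii) $\frac{\sqrt3}4B(n,d)\le R(n,d)\le B(n,d)$.*

The endpoints $a=0$ and $a=1/2$ give $B(n,d)\le\min\big(\sqrt n,(2/\sqrt3)^d\big)$. The derivative of the function minimized has the sign of $\frac{da}{1+a}-\frac d2\log(1-a^2)-\log n$. Hence $B(n,d)=(2/\sqrt3)^d$ exactly when $n\ge(2e^{1/3}/\sqrt3)^d\approx1.61^d$.

The exponential loss is not a defect of the Gaussian kernel.

**Theorem 2.3 (ARBITRARY KERNELS)** *Let $K$ be a bounded, even, integrable Borel function on $\mathbb R^d$ with integral $1$, possibly taking negative values. For each $h>0$ there is a sample such that*
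$$\sup_{\mathbb R^d}f_n>\tfrac14(2/\sqrt3)^d\,f_n(\theta_n).$$

Since $C_d\le(2/\sqrt3)^d$ by Theorems 2.1 and 2.2, the Gaussian kernel is optimal in this class up to a factor $4$.

### 2.3 Applications

Theorem 2.1 gives the best constant in the maximum principle for Gaussian potentials.

**Corollary 2.1 (MAXIMUM PRINCIPLE)** *For the Gaussian kernel and every nonzero finite positive measure $\mu$ on $\mathbb R^d$,*
$$\sup_{\mathbb R^d}K*\mu\le C_d\sup_{\operatorname{supp}\mu}K*\mu.$$
*Equality holds for the uniform measure on a sphere of radius $\sqrt T$.*

In high dimension, the worst case is produced by ordinary data. This rests on the tendency of such data to form a regular simplex (Hall, Marron and Neeman [9]).

**Corollary 2.2 (NORMAL DATA)** *Fix $n\ge2$. Let $X_1,\dots,X_n$ be independent standard normal vectors of $\mathbb R^d$, and use the Gaussian kernel with $h^2=d/\log(n+1)$. As $d\to\infty$,*
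$$f_n(\hat\theta_n)/f_n(\theta_n)\xrightarrow{P}\tfrac12(n+1)^{\frac{n+1}{2n}}.$$

Finally, consider the observations as starting values. Call a point *accessible* if it is joined to some $X_i$ by a continuous path on which $f_n\ge f_n(X_i)$. The gradient flow and the mean shift algorithm, started from any observation, visit only accessible points.

**Proposition 2.1 (LOCAL ASCENT)** *For the Gaussian kernel and all $n,d\ge1$, there is a sample of size $n$ such that every accessible point $y$ satisfies*
$$f_n(\hat\theta_n)\ge\frac{B(n,d)}{33\min(d,1+2\log n)}\,f_n(y).$$

## 3 Proofs

We take $h=1$ and write $k(x)=e^{-\|x\|^2/2}$. For a sample $x_1,\dots,x_n$ and the Gaussian kernel, $f_n$ is proportional to $F(x)=\sum_jk(x-x_j)$.

### 3.1 Proof of Theorem 2.1

For $x\in\mathbb R^d$ and $\beta\in\mathbb R$, define $\varphi_{x,\beta}\in L^2(\mathbb R^d)$ by
$$\varphi_{x,\beta}(z)=(2/\pi)^{d/4}\exp\Big(\frac{\|x\|^2}4+\frac{d\beta}2-\|e^\beta z-x\|^2\Big).$$
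With $\Delta=\beta-\beta'$, a Gaussian integration gives
$$\langle\varphi_{x,\beta},\varphi_{y,\beta'}\rangle=(\cosh\Delta)^{-d/2}\exp\Big(-\frac{\|x\|^2+\|y\|^2}4+\frac{\tanh\Delta}2\big(\|x\|^2-\|y\|^2\big)+\frac{x\cdot y}{\cosh\Delta}\Big).\tag{3.1}$$
Gaussians of varying width are a known source of nonstationary covariances [13]. Bounding an energy from below by a positive definite minorant is the principle of the linear programming bounds for points on spheres [7]. We combine the two devices.

Set $G=C_d\int\varphi_{\sqrt Tv,0}\,\mathrm dv$. By (3.1), $\|G\|_2^2=C_d^2e^{-T/2}\Phi(T)=C_d$. Expanding $\|W-G\|_2^2\ge0$ therefore gives
$$2\langle W,G\rangle-\|W\|_2^2\le C_d\qquad\text{for all }W\in L^2(\mathbb R^d).\tag{3.2}$$
If $\|x\|=\lambda\sqrt T$, then $\langle\varphi_{x,\beta},G\rangle=\ell(\lambda,\beta)$, where
$$\ell(\lambda,\beta)=(\cosh\beta)^{-d/2}\exp\Big(\frac T4(\lambda^2-1)(2\tanh\beta-1)\Big)\frac{\Phi(T\lambda/\cosh\beta)}{\Phi(T)}.\tag{3.3}$$

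We need three auxiliary results, whose proofs are given in Sections 3.2 and 3.3.

**Lemma 3.1** *For $t\ge0$ and $m\ge1$, there are $m$ points on the sphere $\|x\|^2=t$ such that $\sum_{j\ne i}k(x_i-x_j)\le(m-1)e^{-t}\Phi(t)$ for every $i$.*

**Lemma 3.2** *Suppose that some sample has $f_n(\hat\theta_n)>C_df_n(\theta_n)$. Then there are distinct points $x_1,\dots,x_m$ and numbers $\mu_i>0$, $\sigma_i\ge0$ with the following properties, where*
$$\Lambda(z)=\sum_j\sigma_je^{z\cdot x_j-\|x_j\|^2/2}.$$

*(i) The number $J=\sum_i\sigma_i$ equals $\sum_i\mu_ik(x_i)$, and $J>C_d$.*

*(ii) For every $i$, $\Lambda(x_i)=1$ and $\Lambda\le1$ on the segment $[0,x_i]$.*

*(iii) For every $i$, $\|x_i\|^2>2\log C_d$.*

*(iv) If $\sigma_i>0$, then $\sum_j\mu_jk(x_i-x_j)=1$.*

**Proposition 3.1** *Assume that $d\ge2$, and let $\beta(\lambda)=(\min(\lambda,3)-1)/7$. Then $2\log C_d>0.65^2\,T$, and the following hold.*

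*(a) If $\|x\|=\lambda\sqrt T$ and $\|y\|=\lambda'\sqrt T$ with $\lambda,\lambda'\ge0.65$, then, for $\beta=\beta(\lambda)$ and $\beta'=\beta(\lambda')$,*
$$e^{\beta+\beta'}\langle\varphi_{x,\beta},\varphi_{y,\beta'}\rangle\le\tfrac12\big(e^{2\beta-\|y\|^2/2}+e^{2\beta'-\|x\|^2/2}\big)e^{x\cdot y}.$$

*(b) If $0.65\le\lambda\le4.25$ and $\beta=\beta(\lambda)$, then*
$$\tfrac1{25}\big(2\ell(\lambda,0)-1\big)+\tfrac{24}{25}\big(2e^\beta\ell(\lambda,\beta)-e^{2\beta}\big)\ge1.$$

*(c) If $\lambda\ge4.25$, then $\Phi(\frac{\sqrt3}2T\lambda)/\Phi(T)\ge1+5(4/3)^{d/4}$.*

**Proof of Theorem 2.1** Lemma 3.1 with $t=T$ and $m=n$ gives
$$R(n,d)\ge\frac{ne^{-T/2}}{1+(n-1)e^{-T}\Phi(T)},$$
and the right side tends to $C_d$. To prove the upper bound, suppose that it fails and take the objects of Lemma 3.2.

*The case $d=1$.* Here $\tanh T=1/2$, so $C_1=3^{3/4}/2$. By (iii) no $x_i$ is zero, so $\Lambda$ is strictly convex and (ii) forces $m\le2$. If only one $\sigma_i$ were positive, (ii) would give $J=k(x_i)\le1$. Hence $m=2$, and (iv) yields $\mu_1=\mu_2=1/(1+k(x_1-x_2))$. It follows that $J\le R(2,1)$. By Theorem 2.2(i), which is proved independently in Section 3.4, $R(2,1)=C_1$. This contradicts (i).

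*The case $d\ge2$.* Write $\|x_i\|=\lambda_i\sqrt T$ and $\beta_i=\beta(\lambda_i)$. By (iii), $\lambda_i>0.65$. Let $\mathcal I=\{i:\lambda_i\le4.25\}$ and let $\mathcal O$ be the set of the other indices. We apply (3.2) to two functions.

The first is
$$W_1=\sum_{i\in\mathcal I}\sigma_ie^{\beta_i}\varphi_{x_i,\beta_i}.$$
By (a) and symmetry, $\|W_1\|_2^2\le\sum_{\mathcal I}\sigma_ie^{2\beta_i}\Lambda(x_i)=\sum_{\mathcal I}\sigma_ie^{2\beta_i}$. Thus
$$\sum_{i\in\mathcal I}\sigma_i\big(2e^{\beta_i}\ell(\lambda_i,\beta_i)-e^{2\beta_i}\big)\le C_d.\tag{3.4}$$

The second accounts for the distant points. Let $\tanh\gamma=1/2$, so that $\cosh\gamma=2/\sqrt3$, and put
$$W_2=P+5Q,\qquad P=\sum_{i\in\mathcal I}\sigma_i\varphi_{x_i,0},\qquad Q=\sum_{i\in\mathcal O}\sigma_i\varphi_{x_i,\gamma}.$$
When $\Delta=0$, the product (3.1) is at most $\frac12(k(x)+k(y))e^{x\cdot y}$. Therefore $\|P\|_2^2\le\sum_{\mathcal I}\sigma_i$ and $\|Q\|_2^2\le\sum_{\mathcal O}\sigma_i$. The choice of $\gamma$ also gives
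$$\langle\varphi_{x,\gamma},\varphi_{y,0}\rangle=(3/4)^{d/4}\exp\Big(\frac{\sqrt3}2x\cdot y-\frac{\|y\|^2}2\Big).$$
Since $\Lambda(\frac{\sqrt3}2x_i)\le1$, we obtain $\langle P,Q\rangle\le(3/4)^{d/4}\sum_{\mathcal O}\sigma_i$. By (3.3) and (c), $\ell(\lambda_i,\gamma)\ge(3/4)^{d/4}+5$ for $i\in\mathcal O$. Inserting these bounds in (3.2), we find
$$\sum_{i\in\mathcal I}\sigma_i\big(2\ell(\lambda_i,0)-1\big)+25\sum_{i\in\mathcal O}\sigma_i\le C_d.\tag{3.5}$$

Add (3.4) and (3.5) with weights $24/25$ and $1/25$. By (b), the result implies $\sum_i\sigma_i\le C_d$, which contradicts (i).

*Asymptotics.* Lemma 3.3 below gives $T=2d/3+O(1)$. For $d\ge2$,
$$C_d^{-1}=\frac{\int_{-1}^1e^{T(a-1/2)}(1-a^2)^{(d-3)/2}\,\mathrm da}{\int_{-1}^1(1-a^2)^{(d-3)/2}\,\mathrm da}.$$
The function $\frac23a+\frac12\log(1-a^2)$ is maximal at $a=1/2$, where its second derivative is $-20/9$. Laplace's method yields
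$$C_d^{-1}\sim\frac3{\sqrt{20}}\Big(\frac34\Big)^{(d-3)/2}=\frac4{\sqrt{15}}\Big(\frac34\Big)^{d/2}.\qquad\blacksquare$$

### 3.2 Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1** Choose points of the sphere that minimize $\sum_{i\ne j}k(x_i-x_j)$. Each $x_i$ then minimizes $x\mapsto\sum_{j\ne i}k(x-x_j)$ on the sphere. The average of this function over the sphere is $(m-1)e^{-t}\Phi(t)$. ■

**Proof of Lemma 3.2** By assumption, some finite set $E$ carries a measure $\mu\ge0$ with $k*\mu\le1$ on $E$ and $\sup k*\mu>C_d$. Choose such a set $E=\{x_1,\dots,x_m\}$ of least cardinality.

The measures $\mu\ge0$ on $E$ with $k*\mu\le1$ on $E$ form a compact set, and their potentials vanish uniformly at infinity. Hence $(\mu,z)\mapsto k*\mu(z)$ attains a maximum $J>C_d$. After a translation, it is attained at $z=0$. All the weights $\mu_i$ of the maximizer are positive, since otherwise its support would contradict the choice of $E$.

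This $\mu$ solves the linear program
$$\text{maximize }\sum_i\mu_ik(x_i)\quad\text{subject to}\quad\mu\ge0,\quad\sum_jk(x_i-x_j)\mu_j\le1\ \text{ for all }i.$$
By duality, there is $\sigma\ge0$ with $\sum_i\sigma_i=J$ and $\sum_jk(x_i-x_j)\sigma_j\ge k(x_i)$ for all $i$. This proves (i). Complementary slackness gives (iv). As $\mu_i>0$, it also makes each dual constraint an equality. After division by $k(x_i)$, this equality reads $\Lambda(x_i)=1$.

The gradient of $k*\mu$ vanishes at $0$, so $\sum_j\mu_jk(x_j)x_j=0$. Thus $0$ lies in the convex hull of $E$, where the convex function $\Lambda$ is at most $1$. This proves (ii). Finally, Jensen's inequality gives
$$1\ge k*\mu(x_i)=k(x_i)\sum_j\mu_jk(x_j)e^{x_i\cdot x_j}\ge Jk(x_i),$$
and (iii) follows. ■

### 3.3 Proof of Proposition 3.1

We begin with bounds on $\Phi$ that are uniform in the dimension. The function $z\mapsto\Phi(\|z\|)$ equals its Laplacian, whence
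$$u'(t)=1-u(t)^2-(d-1)u(t)/t.\tag{3.6}$$
Define
$$\psi(\lambda)=\int_1^\lambda\Big(u(Ts)-\frac12\Big)\mathrm ds=\frac1T\log\frac{\Phi(T\lambda)}{\Phi(T)}-\frac{\lambda-1}2.$$

**Lemma 3.3** *For every $d\ge1$, we have $\frac23d-\frac4{15}<T<\frac23d$. Moreover, for $\lambda\ge0$ and $0\le a<1$,*
$$\psi(\lambda)\ge\lambda\Big(a-\frac12\Big)+\frac34\log\frac{4(1-a^2)}3,\tag{3.7}$$
$$\psi(\lambda)\ge0.15(\lambda-1)^2-0.052(\lambda-1)^3.\tag{3.8}$$

**Proof of Lemma 3.3** Let $c=c(\lambda)\in[0,1)$ solve $3c=2\lambda(1-c^2)$. Then $c(0)=0$, $c(1)=1/2$ and $c'=\frac23(1-c^2)^2/(1+c^2)$. Put $U(\lambda)=u(T\lambda)$ and
$$M(\lambda)=\lambda^{d-1}\exp\Big(T\int_0^\lambda(U+c)\Big).$$
From (3.6),
$$\big(M(U-c)\big)'=M\,(1-c^2)\Big[T-\frac23(d-1)-\frac23\,\frac{1-c^2}{1+c^2}\Big].$$
The bracket is strictly increasing in $\lambda$, and $M(U-c)$ vanishes at $0$ and at $1$. So the bracket changes sign inside $(0,1)$. Its signs at $0$ and $1$ give the two bounds on $T$.

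It also follows that $U-c$ has the sign of $\lambda-1$ for $\lambda>0$. Consequently,
$$\psi(\lambda)\ge\int_1^\lambda\Big(c(s)-\frac12\Big)\mathrm ds.\tag{3.9}$$
The right side of (3.7) is maximal at $a=c(\lambda)$. This maximum vanishes at $\lambda=1$ and has derivative $c(\lambda)-1/2$, so it equals the integral in (3.9). This proves (3.7).

For (3.8), write $\tau=\lambda-1=(c-\frac12)(c+2)/(1-c^2)$. Direct calculation gives
$$c-\tfrac12=0.3\,\tau-q\,\tau^2,\qquad q=\frac{(1-c^2)(c+0.8)}{(c+2)^2}=0.156+\big(\tfrac12-c\big)\frac{c^2+1.456c+0.352}{(c+2)^2}.$$
Thus $c-\frac12-(0.3\tau-0.156\tau^2)$ has the sign of $\tau$. Integrating and using (3.9) gives (3.8). ■

**Proof of Proposition 3.1** For $d\ge2$, Lemma 3.3 implies
$$T\ge\frac{8d}{15}\ge\frac{16}{15},\qquad\frac{d+2}T\le\frac{15}4.$$
Taking $\lambda=a=0$ in (3.7), we get $2\log C_d=2T\psi(0)\ge\frac32T\log\frac43>0.65^2\,T$. Taking $a=3/4$, we get
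$$4\psi(\lambda)\ge\lambda+3\log(7/12)\ge\lambda-1.617.\tag{3.10}$$

*Part (a).* Assume that $\lambda\ge\lambda'$, and set
$$S=\lambda+\lambda',\qquad\delta=T(\lambda^2-\lambda'^2)/4,\qquad\Delta=\beta-\beta'\ge0.$$
Divide both sides of (a) by $\exp\big(\beta+\beta'+x\cdot y-(\|x\|^2+\|y\|^2)/4\big)$. The right side becomes $\cosh(\delta+\Delta)$. By (3.1) and the inequality $1-1/\cosh\Delta\le\Delta^2/2$, the left side becomes at most $e^Z$, where
$$Z=2\delta\Delta+T\lambda\lambda'\Delta^2/2.$$
Comparing derivatives shows that $\log\cosh s\ge\sqrt{1+s^2}-1$ for $s\ge0$. It therefore suffices to prove that $Z^2+2Z\le(\delta+\Delta)^2$.

We may assume that $\Delta>0$, so that $\lambda'<3$. Let $\xi=\Delta/\delta$ and $\omega=1+T\lambda\lambda'\xi/4$. Then $Z=2\omega\delta\Delta$, and the required inequality is
$$(2\omega\Delta)^2+4(\omega-1)\xi\le(1-\xi)^2.\tag{3.11}$$
Since $\Delta\le(\lambda-\lambda')/7$,
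$$\xi\le\frac4{7TS}\le\frac{15}{28S},\qquad\omega-1\le\frac{\lambda\lambda'}{7S}\le\min\Big(\frac S{28},\frac{\lambda'}7\Big).$$
In particular, $4(\omega-1)\xi\le15/196<0.077$.

If $S\le2.6$, then $\lambda-\lambda'\le1.3$ and $2\omega\Delta<0.41$, so the left side of (3.11) is below $0.25$. Since $S\ge1.3$, we have $\xi<0.42$, and the right side exceeds $0.33$.

If $S>2.6$, then $\xi<0.207$ and the right side exceeds $0.628$. On the other hand,
$$2\omega\Delta\le\tfrac27(1+\lambda'/7)(3-\lambda')<0.734,$$
because the middle expression decreases in $\lambda'\ge0.65$. The left side is thus below $0.616$. This proves (a).

*Part (b).* The claim is equivalent to
$$\tfrac1{25}\ell(\lambda,0)+\tfrac{24}{25}e^\beta\ell(\lambda,\beta)\ge\tfrac{13}{25}+\tfrac{12}{25}e^{2\beta}.$$
By Hoeffding's lemma, the right side is at most $\exp(\frac{24}{25}\beta+\beta^2/2)$. By the arithmetic-geometric mean inequality, it is enough to prove that
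$$D:=\frac4T\Big(\frac1{25}\log\ell(\lambda,0)+\frac{24}{25}\log\ell(\lambda,\beta)-\frac{\beta^2}2\Big)\ge0.$$
Write $\tau=\lambda-1$. From (3.3), $\frac4T\log\ell(\lambda,0)=4\psi(\lambda)-\tau^2$. Since $0\le u\le1$ and $\log\cosh\beta\le\beta^2/2$, we also have
$$\log\ell(\lambda,\beta)\ge\log\ell(\lambda,0)+\frac T2(\lambda^2-1)\tanh\beta-\Big(\frac d4+\frac{T\lambda}2\Big)\beta^2.$$
Using $(d+2)/T\le15/4$, we arrive at
$$D\ge4\psi(\lambda)-\tau^2+\tfrac{48}{25}\,\tau(\tau+2)\tanh\beta-(5.75+2\tau)\beta^2.$$
Now $\beta$ has the sign of $\tau$, and $|\tanh\beta|\ge|\beta|(1-\beta^2/3)\ge\frac{143}{147}|\beta|$. The third term is therefore at least $0.2668\cdot7\beta\,\tau(\tau+2)$.

For $-0.35\le\tau\le2$, we have $\beta=\tau/7$, and (3.8) gives
$$D\ge\tau^2\Big[-0.4-0.208\tau+0.2668(\tau+2)-\frac{5.75+2\tau}{49}\Big].$$
The bracket is an increasing affine function of $\tau$, and exceeds $0.009$ at $\tau=-0.35$.

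For $2\le\tau\le3.25$, we have $\beta=2/7$, and (3.10) gives
$$D\ge-0.467\tau^2+1.903\tau-1.087.$$
This concave function exceeds $0.16$ at both endpoints. Hence (b) holds.

*Part (c).* Let $s=\frac{\sqrt3}2\lambda\ge3.68$. By (3.10),
$$\log\frac{\Phi(Ts)}{\Phi(T)}\ge T\,\frac{3s-3.617}4\ge1.85\,T\ge0.98\,d.$$
For $d\ge2$, we have $\log6+\frac d4\log\frac43\le0.97\,d$. So the ratio is at least $6(4/3)^{d/4}$, which proves (c). ■

### 3.4 Proof of Theorem 2.2

For both upper bounds, we translate the sample so that $\hat\theta_n=0$ and write $p_i=k(x_i)$.

*Part (i).* The case $n=1$ is trivial. For $n\ge2$, let $p=p_1$ be the largest of the $p_i$, and write $F(0)=mp$ with a real number $m\in(1,n]$. Since $\sum_jp_jx_j=0$, Jensen's inequality gives
$$F(x_1)=1+p\sum_{j\ne1}p_je^{x_1\cdot x_j}\ge1+(m-1)p^2e^{-\|x_1\|^2/(m-1)}=1+(m-1)p^{\frac{2m}{m-1}}.$$
Consequently,
$$\frac{F(0)}{F(x_1)}\le\frac{mp}{1+(m-1)p^{2m/(m-1)}}\le\frac12(m+1)^{\frac{m+1}{2m}},$$
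the maximum over $p$ being attained when $p^{2m/(m-1)}=1/(m+1)$. The last bound increases with $m$, because the derivative of $\frac{m+1}m\log(m+1)$ is $(m-\log(m+1))/m^2$.

For the simplex of the statement, centred at $0$, we have $F(x_i)=2n/(n+1)$ and $F(0)=n(n+1)^{-(n-1)/(2n)}$. This gives equality.

*Part (ii), upper bound.* Let $M=\max_iF(x_i)\ge1$. By (3.1), the functions $g_i=e^{-\|x_i\|^2/4}\varphi_{x_i,0}$ have Gram matrix $(k(x_i-x_j))$. Its operator norm is at most its largest row sum $M$. Hence $\sum_i\langle g,g_i\rangle^2\le M$ for every unit vector $g$.

Take $g=\varphi_{0,\beta}$ with $\tanh\beta=-a$, where $0\le a\le1/2$. This gives
$$\sum_ip_i^{2-2a}\le M(1-a^2)^{-d/2}.$$
Hölder's inequality and $M\ge1$ now yield $F(0)=\sum_ip_i\le M\,B(n,d)$.

*Part (ii), lower bound.* For $d=1$, the bound is less than $1$. Let $d\ge2$. For $0\le a\le1/2$, put
$$t=\frac{(d-1)a}{1-a^2},\qquad\eta=e^{-t(1-a)}(1-a^2)^{(d-1)/2}.$$
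Since $u'\ge0$, equation (3.6) implies $u(t)\le a$, a bound of the type given by Amos [5]. Integrating it in $t$ gives $e^{-t}\Phi(t)\le\eta$.

Choose the largest $a\le1/2$ for which $n\eta\ge1$. Then $\eta=1/n$ or $a=1/2$. In either case,
$$\frac{e^{-t/2}}\eta=n^{\frac{1-2a}{2-2a}}(1-a^2)^{-\frac{d-1}{4-4a}}\ge\frac{\sqrt3}2B(n,d).\tag{3.12}$$
The $n$ points provided by Lemma 3.1 satisfy $F(0)=ne^{-t/2}$ and $F(x_i)\le1+n\eta\le2n\eta$. The lower bound follows. ■

### 3.5 Proof of Theorem 2.3

We place the sample in a level set of $K$. The appearance of $(2/\sqrt3)^d$ through a convolution inequality parallels the work of Arias-de-Reyna, Ball and Villa [6] on distances in normed spaces.

We use Riesz's rearrangement inequality ([12], Theorem 3.7). It states that, for nonnegative $g_1,g_2,g_3$ vanishing at infinity, the integral $\iint g_1(x)g_2(x-y)g_3(y)\,\mathrm dx\,\mathrm dy$ does not decrease when each function is replaced by its symmetric decreasing rearrangement.

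Let $|\cdot|$ denote volume and let $v_d$ be the volume of the unit ball. The number
$$N=\sup_{a>0}\,a\,|\{K>a\}|^{2/3}$$
is positive and finite. The rearrangement of the positive part of $K$ is at most $N(v_d\|z\|^d)^{-2/3}$. Hence, if $X,Y$ are independent and uniform on a set $E=\{K>a\}$ of positive volume,
$$\mathbf EK(X-Y)\le N|E|^{-2/3}\mathcal E_d,\qquad\mathcal E_d=\mathbf E\|U-V\|^{-2d/3},$$
where $U,V$ are independent and uniform on the unit ball.

Two unit balls at distance $s\le2$ overlap in a volume $2v_{d-1}\int_{s/2}^1(1-y^2)^{(d-1)/2}\,\mathrm dy$. Fubini's theorem and the duplication formula then give
$$\mathcal E_d=3\,\frac{\int_0^1(2y)^{d/3}(1-y^2)^{(d-1)/2}\,\mathrm dy}{\int_0^1(1-y^2)^{(d-1)/2}\,\mathrm dy}=3\,\frac{\Gamma(1+d/3)\,\Gamma(1+d/2)}{\Gamma(1+d/6)\,\Gamma(1+2d/3)}.$$
In Stirling's formula $\Gamma(1+s)=\sqrt{2\pi s}\,(s/e)^se^{r(s)}$, the remainder $r$ is convex, by Binet's integral. Thus $r(d/3)+r(d/2)\le r(d/6)+r(2d/3)$, and
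$$\mathcal E_d\le\frac{3\sqrt6}2\Big(\frac{\sqrt3}2\Big)^d.$$
As $3\sqrt6/2<4$, we can choose $a$ so that $\mathbf EK(X-Y)<b:=4a(\sqrt3/2)^d$.

By sampling from $E$, we find for large $m$ points $y_1,\dots,y_m\in E$ with $m^{-2}\sum_{i,j}K(y_i-y_j)<b$. Let $w$ minimize $\sum_{i,j}w_iw_jK(y_i-y_j)$ over probability vectors. By the first order conditions, $\sum_jw_jK(y_i-y_j)$ equals the minimum whenever $w_i>0$, and so is less than $b$.

Form a sample from the points with $w_i>0$, repeated with frequencies close enough to $w_i$. It satisfies $f_n(\theta_n)<b$ and $f_n(0)>a$. ■

### 3.6 Proofs of the applications

**Proof of Corollary 2.1** Normalize $\mu$ and approximate it weakly by empirical measures carried by its support. The translates of $K$ are uniformly bounded and uniformly Lipschitz, so the potentials converge uniformly. Theorem 2.1 gives the inequality. For the sphere, $k*\mu$ equals $e^{-T/2}$ at the centre and $e^{-T}\Phi(T)$ on the support. ■

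**Proof of Corollary 2.2** For $i\ne j$, the law of large numbers gives $\|X_i-X_j\|^2/h^2\xrightarrow{P}2\log(n+1)$. With $\bar X$ the sample mean, $f_n(\bar X)/f_n(\theta_n)$ is a continuous function of these quantities. It therefore converges to its value for the extremal simplex. Theorem 2.2(i) provides the matching upper bound. ■

**Proof of Proposition 2.1** The claim is trivial for $d=1$. For $d\ge2$, take $t$ and $\eta$ as in (3.12). We have $t\le\frac23(d-1)$ and $1/n\le\eta\le e^{-t/2}$, so $t+1\le\min(d,1+2\log n)$. Put
$$\varepsilon=\frac1{25(t+1)},\qquad\rho=\frac1{2\sqrt{t+1}},\qquad m=\lceil\varepsilon/\eta\rceil\le n.$$
The $m$ points of Lemma 3.1 satisfy $\sum_{j\ne i}k(x_i-x_j)\le\varepsilon$. For $\|z\|\le\rho$, we have $k(x_i+z-x_j)\le e\,k(x_i-x_j)$, because $\|x_i-x_j\|\le2\sqrt t$. Hence
$$F(x_i+z)\le k(z)+e\,\varepsilon.$$
Since $1-e^{-\rho^2/2}\ge15/(128(t+1))>e\,\varepsilon$, the function $F$ is below $1$ on the boundary of each ball of centre $x_i$ and radius $\rho$. It is below $1.11$ in these balls.

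Place the other $n-m$ points far from the sphere and from one another, so that both strict inequalities hold around all $n$ points. As $F\ge1$ at every observation, an accessible point $y$ lies in one of the balls, and $F(y)<1.11$. On the other hand, (3.12) gives
$$F(0)\ge me^{-t/2}\ge\frac{\sqrt3}2\,\varepsilon B(n,d)\ge\frac{1.11\,B(n,d)}{33(t+1)}.$$
This proves the proposition.

Finally, we justify the earlier statement about the mean shift. Its step at $x$ is $g=\nabla\log F(x)$. Jensen's inequality gives $F(x+sg)\ge F(x)\exp\big((s-s^2/2)\|g\|^2\big)\ge F(x)$ for $0\le s\le1$. Its iterates from an observation are therefore accessible. ■
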